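\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\Tmax}{\overline{\Theta}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Optimal Concentration of HMC]{Optimal Concentration of Hamiltonian Monte Carlo in All Dimensions}
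\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a universal constant, the best Gaussian error bound that averages along exact Hamiltonian Monte Carlo (HMC) can satisfy for a given total integration time $\tau$. Suppose that the target satisfies a logarithmic Sobolev inequality with constant $m$, and that the Hessian of its potential lies between $-K$ and $L$. With a deterministic, self-similar schedule of integration times, HMC obeys every Chernoff bound that holds for $c\tau m/\sqrt{m+K}$ independent samples, in any dimension. No choice of times does better. Independent, identically distributed times cannot exceed the order $\tau m/\sqrt L$ in the long run, although they are known to accelerate mixing. The proof replaces coarse Ricci curvature by a comparison between the entropy dissipated by HMC and by a proximal step in Wasserstein space.
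\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Monte Carlo estimate is of little use without an error bar. Let $\pi(dq)=e^{-V(q)}dq$ be a probability distribution on $\RR^d$, let $f$ be $1$-Lipschitz, and consider estimating
\[
I=\int f\,d\pi\qquad\text{by}\qquad \widehat I=\frac1T\sum_{i=1}^T f(q_i).
\]
If $\pi$ satisfies a logarithmic Sobolev inequality with constant $m$ and the $q_i$ are independent draws from $\pi$, then
\begin{equation}\label{eq:benchmark}
\PP(|\widehat I-I|\ge r)\le 2e^{-nmr^2/2}\qquad\text{for all }r>0,
\end{equation}
with $n=T$. Now let the $q_i$ be generated by Hamiltonian Monte Carlo, whose cost we measure by the total time $\tau$ for which the Hamilton equations are integrated. How large can $n$ be? And which integration times make it largest?

\subsection{Main Contribution}
Holmes, Rubinstein-Salzedo and Seiler \cite{HRS14} approached error bounds for HMC through the coarse Ricci curvature of the chain and the theory of Joulin and Ollivier \cite{JO10}. Their theorem concerns Gaussian targets whose covariance has its spectrum in a fixed compact subinterval of $(0,\infty)$, with integration time $d^{-1/2}$ and $d$ large. It gives curvature of order $1/d$ and, in Euclidean units and for a limited range of $r$,
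\begin{equation}\label{eq:HRS}
\PP(|\widehat I-\EE\widehat I|\ge r)\le 2e^{-cTr^2/d}+O\big(Te^{-c\sqrt d}\big).
\end{equation}

We assume only the logarithmic Sobolev inequality and $-K\le\Hess V\le L$, so that the target need be neither Gaussian nor log-concave. Our results are as follows.
\begin{enumerate}
\item With the deterministic integration times of Definition~\ref{def:sweep}, stationary HMC satisfies \eqref{eq:benchmark} with
\begin{equation}\label{eq:rate}
n\ge c\Big(1+\frac{\tau m}{\sqrt{m+K}}\Big).
\end{equation}
There is no remainder term, no restriction on $r$, and no dependence on $d$ or $L$. All other Chernoff bounds for independent samples carry over as well, and a logarithmic burn-in allows any starting point (Theorem~\ref{thm:main} and Corollary~\ref{cor:tuned}).
\item The order \eqref{eq:rate} is optimal for all values of $m$, $K$, $L$ and $\tau$, among all deterministic or random times chosen independently of the chain (Theorem~\ref{thm:optimal}).
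\item For independent times drawn from any fixed law, $n/\tau$ is asymptotically at most $Cm/\sqrt L$ (Theorem~\ref{thm:optimal}). For log-concave targets the schedule therefore gains a factor of order $\sqrt{L/m}$ over both constant and randomized times. With uniform or exponential times, the error probability need not even decay exponentially in $T$ (Proposition~\ref{prop:stretched}).
\end{enumerate}
As in \cite{HRS14}, the Hamilton equations are solved exactly. We make no claim about the number of gradient evaluations needed by a numerical integrator.

\subsection{Background}
HMC was introduced in \cite{DKPR87}; see \cite{Neal11} for a survey. For strongly convex $V$, Mangoubi and Smith \cite{MS21} proved that short trajectories give a dimension-free contraction. Chen and Vempala \cite{CV22} found its sharp order, which is $m/\sqrt L$ per unit of time, and Monmarch\'e \cite{Mon22} obtained entropy decay of the same order under a logarithmic Sobolev inequality. Contraction without convexity was proved by Bou-Rabee, Eberle and Zimmer \cite{BEZ20}. Gaussian concentration of averages has been derived for unadjusted variants of HMC in \cite{GLMM22,CM23}. These results rest on contraction estimates and inherit their unaccelerated rates.

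For log-concave targets, random integration times raise the mixing rate to $\sqrt m$. This was shown in $L^2$ by Lu and Wang \cite{LW22}, and in relative entropy by Monmarch\'e and Wang \cite{MW26} and by Mitra, Srinivasan, Wang and Wibisono \cite{MSWW26}. Estimates in $L^2$ lead to Bernstein inequalities for bounded observables \cite{BR19}. Our third result shows that accelerated mixing does not lead to \eqref{eq:benchmark}. Deterministic Chebyshev times accelerate HMC for Gaussian targets \cite{WW22}.

Closest to our method is the work of Lu \cite{Lu26} and of Li and Lu \cite{LL26} on the underdamped Langevin diffusion with a convex potential. The latter paper proves hypercontractivity at the rate $\sqrt m$. We take two ideas from them: to differentiate a squared Wasserstein distance twice along the dynamics, as is also done in \cite{MSWW26}, and to prove entropy estimates for all controlled versions of the process. In the diffusion, friction acts on the momentum at every instant. HMC touches the momentum only at the ends of a trajectory, and the purpose of our schedule is to control what happens in between. Its recursive shape is reminiscent of the silver step sizes for gradient descent \cite{AP23}.

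We describe the algorithm in \S\ref{sec:hamiltonian} and the geometric tools in \S\ref{sec:curvature}. The central estimate is proved in \S\ref{sec:dissipation} and turned into error bounds in \S\ref{sec:concentration}. Lower bounds and examples follow in \S\ref{sec:lower} and \S\ref{sec:examples}.

\section{Hamiltonian Mechanics}\label{sec:hamiltonian}

We write $\gamma=\mcN(0,I_d)$. Unless otherwise stated, $c$ and $C$ are positive universal constants. In the expression $2\pi$, the letter $\pi$ has its numerical meaning.

\begin{defn}
Let $0<m\le L$ and $0\le K\le L$. The class $\mcC=\mcC(m,K,L)$ consists of the probability distributions $\pi=e^{-V}dq$, in any dimension, such that $V\in C^2$, the eigenvalues of $\Hess V$ lie in $[-K,L]$, and
\[
\int g^2\log g^2\,d\pi\le\frac2m\int|\nabla g|^2\,d\pi\qquad\text{whenever }\int g^2\,d\pi=1.
\]
\end{defn}

The last condition holds if $\Hess V\ge m$. It implies that the covariance of $\pi$ is at most $I_d/m$, and it implies Herbst's bound
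\begin{equation}\label{eq:herbst}
\int e^{\theta(f-I)}\,d\pi\le e^{\theta^2/(2m)}\qquad(\theta\in\RR)
\end{equation}
for $1$-Lipschitz $f$; see \cite[Chapter 5]{BGL14}. We fix $\pi\in\mcC$ until the end of \S\ref{sec:concentration}.

The $i$th step of HMC draws a fresh momentum $p_i\sim\gamma$, solves
\begin{equation}\label{eq:hamilton}
\dot q=p,\qquad \dot p=-\nabla V(q)
\end{equation}
from $(q_{i-1},p_i)$ for a time $s_i$, and takes the final position as $q_i$. The flow is $C^1$, is Lipschitz at each fixed time, and preserves both $V(q)+|p|^2/2$ and $\pi\otimes\gamma$. Over short times it is close to free motion.

\begin{lem}\label{lem:flow}
Let $t>0$ satisfy $Lt^2\le1/4$, and put $\eps_t=Lt^2/(2-Lt^2)\le1/7$.
\begin{enumerate}
\item[(a)] If $\Delta(s)$ is the difference between the positions of two solutions of \eqref{eq:hamilton}, and $\Delta_0(s)=\Delta(0)+s\dot\Delta(0)$, then $\max_{[0,t]}|\Delta-\Delta_0|\le\eps_t\max_{[0,t]}|\Delta_0|$.
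\item[(b)] For fixed $q(0)$, the map $p(0)\mapsto q(t)$ is a diffeomorphism of $\RR^d$ with Jacobian determinant at least $(1-\eps_t)^dt^d$.
\item[(c)] For each $q(0)$ there is a momentum with $|p(0)|\le t|\nabla V(q(0))|$ and $q(t)=q(0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $|\ddot\Delta|\le L|\Delta|$, we have $\max|\Delta-\Delta_0|\le\frac12Lt^2\max|\Delta|$, which gives (a). By (a), the map $p(0)\mapsto q(t)/t$ is the identity plus an $\eps_t$-Lipschitz map, which gives (b). The solution started at rest satisfies $|\ddot q|\le|\nabla V(q(0))|+L|q-q(0)|$, so it moves by at most $\frac47t^2|\nabla V(q(0))|$. The inverse of the map in (b) is $\frac7{6t}$-Lipschitz, and (c) follows.
\end{proof}

\begin{defn}\label{def:sweep}
Let $k\ge10$, let $t_0>0$, and let $J\ge0$ be an integer. Put $t_j=k^jt_0$, and define lists of integration times by
\[
\sigma_0=(t_0),\qquad \sigma_j=(\sigma_{j-1},\sigma_{j-1},\sigma_{j-1},\sigma_{j-1},\sigma_{j-1},t_j).
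\]
A \emph{sweep} is a run of HMC through the times in $\sigma_J$. It is \emph{admissible} if
\[
Lt_0^2\le\frac14\qquad\text{and}\qquad Kt_J^2\le\frac1{64}.
\]
\end{defn}

By induction, the entries of $\sigma_j$ sum to at most $2t_j$, and there are $(5^{j+1}-1)/4$ of them. Thus all the shorter steps of a sweep together take no more time than the longest one. The case $J=0$ is HMC with a constant integration time.

\section{Entropy and Curvature}\label{sec:curvature}

Let $\mcP_2$ be the complete metric space of probability measures on $\RR^d$ with finite second moment, under the quadratic Wasserstein distance $W$. We write $H(\mu)=\KL(\mu\,|\,\pi)$ for relative entropy and $h$ for differential entropy. If $H(\mu)<\infty$, then $\mu\in\mcP_2$, because $\pi$ has Gaussian tails, and $H(\mu)=\int V\,d\mu-h(\mu)$ with both terms finite.

\begin{defn}
The \emph{slope} of a function $F$ on $\mcP_2$, at a point where it is finite, is
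\[
|\partial F|(\mu)=\limsup_{\nu\to\mu}\frac{(F(\mu)-F(\nu))_+}{W(\mu,\nu)}.
\]
\end{defn}

We use the following standard facts \cite[\S\S2.4, 9.3, 9.4, 10.4]{AGS08}. The function $H$ is weakly lower semicontinuous, with weakly compact sublevel sets. The curvature bound $\Hess V\ge-K$ gives
\begin{equation}\label{eq:convex}
H(\mu^\theta)\le(1-\theta)H(\mu)+\theta H(\nu)+\tfrac K2\theta(1-\theta)W(\mu,\nu)^2
\end{equation}
along a geodesic $(\mu^\theta)_{0\le\theta\le1}$ from $\mu$ to $\nu$, and consequently
\begin{equation}\label{eq:tangent}
H(\mu)-H(\nu)\le|\partial H|(\mu)\,W(\mu,\nu)+\tfrac K2W(\mu,\nu)^2.
\end{equation}
Finally, $|\partial H|^2$ is the Fisher information relative to $\pi$, so the logarithmic Sobolev inequality reads $2mH\le|\partial H|^2$.

We shall compare HMC with the proximal scheme of \cite{JKO98}.

\begin{defn}
For $u>0$, the \emph{Moreau envelope} of $H$ and the \emph{drop at scale $u$} are
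\[
H_u(\mu)=\min_\nu\Big\{H(\nu)+\frac{W(\mu,\nu)^2}{2u^2}\Big\},\qquad S_u(\mu)=H(\mu)-H_u(\mu).
\]
\end{defn}

The minimum is attained by weak compactness, and $H_u\uparrow H$ as $u\downarrow0$ by lower semicontinuity. The function $\sqrt{H_u}$ is an infimum of $1/u$-Lipschitz functions. Hence $H_u$ is locally Lipschitz, and its slope is finite everywhere. We need two more properties, both of a standard kind (compare \cite[\S3.1]{AGS08}).

\begin{lem}\label{lem:moreau}
Let $H(\mu)<\infty$.
\begin{enumerate}
\item[(a)] For every $u>0$, we have $H(\mu)\le\big(2+\frac4{mu^2}\big)S_u(\mu)$.
\item[(b)] If $Kv^2<1$, then $|\partial H_v|(\mu)\le|\partial H|(\mu)/(1-Kv^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\nu$ minimize $H(\nu)+W(\mu,\nu)^2/u^2$, and put $R=W(\mu,\nu)$ and $\Delta=H(\mu)-H(\nu)$. Minimality gives $\Delta\ge R^2/u^2$ and $|\partial H|(\nu)\le2R/u^2$. The first inequality shows that $S_u(\mu)\ge\Delta/2$. The second shows that $H(\nu)\le2R^2/(mu^4)\le2\Delta/(mu^2)$. Now use $H(\mu)=\Delta+H(\nu)$.

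(b) We may assume that $G=|\partial H|(\mu)$ is finite. Let $\mu_i\to\mu$, let $\nu_i$ attain $H_v(\mu_i)$, and put $R_i=W(\mu,\nu_i)$. The $R_i$ are bounded, and
\[
H_v(\mu)-H_v(\mu_i)\le\frac{R_i^2-W(\mu_i,\nu_i)^2}{2v^2}\le\frac{R_i}{v^2}\,W(\mu,\mu_i).
\]
By continuity of $H_v$, the $\nu_i$ form a minimizing sequence for $H_v(\mu)$. Compare $\nu_i$ with the point at a fixed fraction $\theta<1$ of the geodesic from $\mu$ to $\nu_i$. Using \eqref{eq:convex}, dividing by $1-\theta$, and then using \eqref{eq:tangent}, we find
\[
\frac{(1+\theta)R_i^2}{2v^2}\le H(\mu)-H(\nu_i)+\frac K2R_i^2+o(1)\le GR_i+KR_i^2+o(1).
\]
Letting $i\to\infty$ and then $\theta\to1$ gives $\limsup R_i/v^2\le G/(1-Kv^2)$.
\end{proof}

The last tool says that a noisy coupling cannot be optimal. It is a known consequence of the dynamical formulation of the Schr\"odinger problem \cite{CGP16}. We include a proof, by the weighted $L^2$ method of Davies \cite{Dav92}, since we need it without regularity assumptions.

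\begin{lem}\label{lem:noisy}
Let $X,Y$ be random vectors in $\RR^d$ with laws $\mu,\nu\in\mcP_2$, and suppose that $h(X)$, $h(Y)$ and $h(X\mid Y)$ are finite. For every $\eps>0$,
\[
\tfrac12W(\mu,\nu)^2\le\tfrac12\EE|X-Y|^2+\eps\Big(\frac{h(X)-h(Y)}2+\frac d2\log(2\pi\eps)-h(X\mid Y)\Big).
\]
\end{lem}

\begin{proof}
Identify $\mu$ and $\nu$ with their densities. Let $\phi_0$ be bounded and Lipschitz, and put $\phi_s(y)=\inf_x\{\phi_0(x)+|x-y|^2/(2s)\}$. This function is bounded and Lipschitz on $[0,1]\times\RR^d$, and $\partial_s\phi=-\frac12|\nabla\phi|^2$ almost everywhere. Let $g_s$ solve $\partial_sg=\frac\eps2\Delta g$ in $L^2$, with $g_0=\sqrt\mu\,e^{-\phi_0/\eps}$. Integration by parts gives, for almost every $s$,
\[
\frac d{ds}\int g_s^2e^{2\phi_s/\eps}=-\frac1\eps\int|\eps\nabla g_s+g_s\nabla\phi_s|^2e^{2\phi_s/\eps}\le0.
\]
Hence $\int\sqrt\nu\,g_1e^{\phi_1/\eps}\le1$ by Cauchy--Schwarz. In other words, the function
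\[
\psi(x,y)=\frac{\sqrt{\mu(x)\nu(y)}}{(2\pi\eps)^{d/2}}\exp\Big(\frac{\phi_1(y)-\phi_0(x)-|x-y|^2/2}{\eps}\Big)
\]
has integral at most $1$. By Jensen's inequality, $h(Y)+h(X\mid Y)\le-\EE\log\psi(X,Y)$. This is the assertion with $\EE[\phi_1(Y)-\phi_0(X)]$ on the left. The supremum of that quantity over $\phi_0$ is $\frac12W(\mu,\nu)^2$, by Kantorovich duality.
\end{proof}

\section{Dissipation}\label{sec:dissipation}

A large error occurs when the momenta conspire to keep the chain away from equilibrium. To measure the cost of this, we allow the momenta to have arbitrary laws.

\begin{defn}
A \emph{flight} of length $t$ is a solution $(X_s,P_s)_{0\le s\le t}$ of \eqref{eq:hamilton} whose random initial condition has a law $\rho$ with $E=\KL(\rho\,|\,\pi\otimes\gamma)<\infty$. We write $\mu_s$ for the law of $X_s$. The \emph{kinetic entropy} is
\[
\Theta(s)=\EE\,\KL\big(\operatorname{Law}(P_s\mid X_s)\,|\,\gamma\big)=\tfrac12\EE|P_s|^2+\tfrac d2\log(2\pi)-h(P_s\mid X_s).
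\]
We put $a=\Theta(0)$ and $b=\Theta(t)$, and call $D=a+b$ the \emph{dissipation} of the flight.
\end{defn}

One may think of $a$ as the price of biasing the fresh momentum, and of $b$ as the entropy thrown away with the final momentum. For all $s$, we have
\begin{equation}\label{eq:balance}
H(\mu_s)+\Theta(s)=E,\qquad \EE\big|\EE[P_s\mid X_s]\big|^2\le2\Theta(s).
\end{equation}
The identity is the chain rule together with the invariance of $\pi\otimes\gamma$. The inequality holds because a law with mean $z$ has entropy at least $|z|^2/2$ relative to $\gamma$.

Our aim is to bound the drop $S_u$ by the dissipation, with $u$ as large as possible.

\subsection{Short Flights}
During a short flight, one endpoint can be moved with little effect on the other. We use a shift of the momentum, as in the coupling of \cite{BEZ20}.

\begin{lem}\label{lem:shift}
Consider a flight with $Lt^2\le1/4$. Let $H(\nu)<\infty$ and $r=W(\mu_0,\nu)$. There is a second flight of length $t$, whose data we mark with primes, such that $\mu_0'=\nu$,
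\[
W(\mu_t',\mu_t)\le\frac r7,\qquad E'-E\le H(\nu)-H(\mu_0)+\frac{\sqrt{2a}\,r}t+\frac{r^2}{2t^2},
\]
and $W(\rho',\rho)\le C_tr$, where $C_t$ depends only on $t$ and $L$. The same holds with $\mu_0$ and $\mu_t$ exchanged and $b$ in place of $a$.
\end{lem}

\begin{proof}
Couple $Y\sim\nu$ optimally with $X_0$, conditionally independently of $P_0$ given $X_0$. Start the second flight at $(Y,P_0+(X_0-Y)/t)$. Lemma~\ref{lem:flow}(a) gives $|X_t'-X_t|\le|Y-X_0|/7$. Given $(X_0,Y)$, the new momentum is a translate of the old one. Conditioning on $Y$ alone can only lower its average relative entropy, so by \eqref{eq:balance}
\[
a'\le a+\frac{\EE\langle P_0,X_0-Y\rangle}t+\frac{r^2}{2t^2}\le a+\frac{\sqrt{2a}\,r}t+\frac{r^2}{2t^2}.
\]
The bound on $W(\rho',\rho)$ is clear. For the other endpoint, apply this construction to the reversed flight $(X_{t-s},-P_{t-s})$, and use that the flow is Lipschitz.
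\end{proof}

\begin{lem}\label{lem:short}
Suppose that $Lt^2\le1/4$, $u\ge t$ and $Ku^2\le1/4$. Every flight of length $t$ satisfies
\[
S_u(\mu_t)\le40\,\frac{u^2}{t^2}\,D.
\]
\end{lem}

The marginals of a flight may have infinite slope. The idea of the proof is that for a flight which nearly maximizes the violation of the inequality, the slopes are controlled by $D$.

\begin{proof}
Put $\lambda=t^2/(40u^2)\le1/40$. Fix $\nu$ with $H(\nu)<\infty$, a number $M>0$, and $v>0$ with $Kv^2\le1/10$. Define
\[
F(\mu)=H_v(\mu)+\lambda\Big(\min\{H_v(\mu),M\}-H(\nu)-\frac{W(\mu,\nu)^2}{2u^2}\Big).
\]
For a law $\rho$ on $\RR^{2d}$ with finite second moment, let
\[
\Phi(\rho)=2\KL(\rho\,|\,\pi\otimes\gamma)-H_v(\mu_0)-F(\mu_t).
\]
It suffices to prove that $\Phi\ge0$. Indeed, $2E-H(\mu_0)-H(\mu_t)=D$, so the lemma then follows on letting $v\to0$ and $M\to\infty$ and optimizing over $\nu$.

The function $\Phi$ is lower semicontinuous for $W$, is at least $-\lambda M$, and is finite at $\pi\otimes\gamma$. By Ekeland's variational principle \cite{Eke74}, for each $\eta>0$ there is a flight $\rho$ such that
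\[
\Phi(\rho)\le\inf\Phi+\eta,\qquad \Phi(\rho')\ge\Phi(\rho)-\eta W(\rho',\rho)\quad\text{for all }\rho'.
\]
From now on all data refer to this flight. Write $G_0=|\partial H|(\mu_0)$, $G_t=|\partial H|(\mu_t)$ and $R=W(\mu_t,\nu)$. Take for $\rho'$ the flights of Lemma~\ref{lem:shift} that move one marginal to an arbitrary nearby measure of finite entropy. Dividing by the distance moved and letting it tend to zero, we obtain
\begin{align*}
2G_0&\le\frac{2\sqrt{2a}}t+|\partial H_v|(\mu_0)+\frac17|\partial F|(\mu_t)+C_t\eta,\\
2G_t&\le\frac{2\sqrt{2b}}t+\frac17|\partial H_v|(\mu_0)+|\partial F|(\mu_t)+C_t\eta.
\end{align*}
Since $H_v$ and $F$ are locally Lipschitz, $G_0$ and $G_t$ are finite. Moreover,
\[
|\partial F|(\mu_t)\le(1+\lambda)|\partial H_v|(\mu_t)+\lambda R/u^2.
\]
Add the two inequalities and apply Lemma~\ref{lem:moreau}(b). As $\frac87\cdot\frac{41}{40}\cdot\frac{10}9<\frac43$, this gives
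\[
\frac23(G_0+G_t)\le\frac{4\sqrt D}t+\frac{8\lambda R}{7u^2}+2C_t\eta,
\qquad\text{so}\qquad
G_t\le\frac{6\sqrt D}t+3C_t\eta+\frac R{8u^2}.
\]
By \eqref{eq:tangent} and $Ku^2\le1/4$,
\begin{align*}
H(\mu_t)-H(\nu)-\frac{R^2}{2u^2}&\le\Big(\frac{6\sqrt D}t+3C_t\eta\Big)R-\frac{R^2}{4u^2}\\
&\le u^2\Big(\frac{6\sqrt D}t+3C_t\eta\Big)^2\le\frac D\lambda+90u^2C_t^2\eta^2.
\end{align*}
Because $H_v\le H$, we conclude that $\Phi(\rho)\ge-90\lambda u^2C_t^2\eta^2$. Letting $\eta\to0$ shows that $\inf\Phi\ge0$.
\end{proof}

\subsection{Long Flights}
Lemma~\ref{lem:short} fails for long flights, because of resonance.

\begin{ex}
Let $\pi=\mcN(0,\omega^{-2})$ and $\sin(\omega t)=0$. The flight with $\rho=\mu\otimes\gamma$ has $D=0$ for every $\mu$ of finite entropy. A quarter of a period after the start, however, all of its entropy is kinetic.
\end{ex}

We show that large kinetic entropy in the middle of the flight is the only obstruction. For $\nu=\pi$, inequalities of the type \eqref{eq:barrier} below underlie \cite{Lu26,LL26,MSWW26}. We need an arbitrary reference measure $\nu$ and an arbitrary flight, and Lemma~\ref{lem:noisy} gives a short proof in that generality.

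\begin{lem}\label{lem:long}
Consider a flight of any length $t>0$, and suppose that $\Theta\le\Tmax$ on $[0,t]$.
\begin{enumerate}
\item[(a)] We have $W(\mu_s,\mu_{s'})\le|s-s'|(2\Tmax)^{1/2}$ for all $s,s'\in[0,t]$.
\item[(b)] If $Ku^2\le1/4$, then
\[
S_u(\mu_t)\le\Big(3+\frac{t^2}{u^2}\Big)\Tmax+8\,\frac{u^2}{t^2}\,D.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\nu$ with $H(\nu)<\infty$, and consider the continuous function $w(s)=\frac12W(\mu_s,\nu)^2$. Fix $s\in[0,t]$. Couple $Y\sim\nu$ optimally with $X_s$, conditionally independently of $P_s$ given $X_s$, and put $c_s=\EE\langle X_s-Y,P_s\rangle$. By \eqref{eq:balance},
\begin{equation}\label{eq:cs}
|c_s|\le W(\mu_s,\nu)\sqrt{2\Theta(s)}.
\end{equation}
Since $\nabla V$ is Lipschitz, the position is a $C^2$ function of time with values in $L^2$. Thus, as $\delta\to0$,
\[
\tfrac12\EE|X_{s+\delta}-Y|^2=w(s)+c_s\delta+\tfrac12\delta^2\,\EE\big[|P_s|^2+\langle\nabla V(X_s),Y-X_s\rangle\big]+o(\delta^2).
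\]
Conditional independence and Lemma~\ref{lem:flow}(b), in either direction of time, give
\[
h(X_{s+\delta}\mid Y)\ge h(X_{s+\delta}\mid X_s)\ge h(P_s\mid X_s)+d\log|\delta|-o(1).
\]
Also $h(X_{s+\delta})\le h(X_s)+o(1)$, because $H$ is lower semicontinuous and $\EE V(X_s)$ is continuous in $s$. Finally,
\[
\EE\langle\nabla V(X_s),Y-X_s\rangle\le\EE V(Y)-\EE V(X_s)+Kw(s).
\]
We insert these four estimates into Lemma~\ref{lem:noisy}, applied to $(X_{s+\delta},Y)$ with $\eps=\delta^2$. The terms in $\log|\delta|$ cancel, and we are left with
\begin{equation}\label{eq:barrier}
w(s+\delta)\le w(s)+c_s\delta+\tfrac12\delta^2\big(2\Theta(s)+H(\nu)-H(\mu_s)+Kw(s)\big)+o(\delta^2).
\end{equation}

By \eqref{eq:cs} and \eqref{eq:barrier}, for each $\eta>0$ the upper right derivative of $\sqrt{2w+\eta}$ is everywhere at most $(2\Tmax)^{1/2}$. Taking $\nu=\mu_{\min(s,s')}$ and letting $\eta\to0$ proves (a).

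For (b), let $R=W(\mu_t,\nu)$ and $\overline R=R+t(2\Tmax)^{1/2}$, so that $W(\mu_s,\nu)\le\overline R$ for all $s$. By \eqref{eq:balance}, the bracket in \eqref{eq:barrier} is at most
\[
\Xi=3\Tmax+H(\nu)-E+\tfrac K2\overline R^2.
\]
The continuous function $w(s)-\Xi s^2/2$ has nonpositive upper symmetric second derivative on $(0,t)$, and so it is concave. By \eqref{eq:barrier}, its right derivative at $0$ is at most $c_0$, and its left derivative at $t$ is at least $c_t-\Xi t$. Hence $-\Xi t\le c_0-c_t\le2\overline R\sqrt D$. Since $H(\mu_t)\le E$, it follows that
\[
H(\mu_t)-H(\nu)\le3\Tmax+\frac K2\overline R^2+\frac{2\overline R\sqrt D}t\le3\Tmax+\frac{\overline R^2}{4u^2}+8\,\frac{u^2}{t^2}\,D.
\]
Now use $\overline R^2\le2R^2+4t^2\Tmax$ and optimize over $\nu$.
\end{proof}

\subsection{Sweeps}
We call a finite sequence of flights \emph{consecutive} if the final position law of each is the initial position law of the next. The dissipation of the sequence is the sum of the dissipations of its flights.

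Passing from one scale to the next by Lemma~\ref{lem:long} will lose a factor of about four, however large the ratio $k$ between the scales. Choosing the cheapest of five blocks gains a factor of five. This explains the form of the schedule, and it is why the next bound does not depend on $J$.

\begin{prop}\label{prop:sweep}
Consider consecutive flights whose lengths are those of an admissible sweep, with dissipation $D$ and final position law $\mu_+$. Then
\[
S_{4t_J}(\mu_+)\le720k^2D.
\]
\end{prop}

\begin{proof}
Put $u_j=4t_{\min(j+1,J)}$, so that $4t_j\le u_j\le4kt_j$ and $Ku_j^2\le1/4$. We prove by induction on $j\le J$ that $S_{u_j}(\mu_+)\le720k^2D$ for all consecutive flights with lengths $\sigma_j$. For $j=0$, Lemma~\ref{lem:short} gives the bound $640k^2D$.

Let $j\ge1$. One of the five blocks $\sigma_{j-1}$ has dissipation at most $D/5$. Its final position law $\mu_*$ satisfies
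\[
S_{4t_j}(\mu_*)\le144k^2D.
\]
Let $\Tmax$ be the supremum of the kinetic entropy over all flights after this block. It is finite by \eqref{eq:balance}. Consider any instant of any of these flights, with position law $\mu$ and kinetic entropy $\Theta$. By \eqref{eq:balance}, the total entropy of that flight is at most $H(\mu_*)+D$. The time elapsed since $\mu_*$ is at most $2t_j$, so $W(\mu_*,\mu)^2\le8t_j^2\Tmax$ by Lemma~\ref{lem:long}(a). Therefore
\[
\Theta\le D+H(\mu_*)-H(\mu)\le D+S_{4t_j}(\mu_*)+\frac{W(\mu_*,\mu)^2}{32t_j^2}\le(1+144k^2)D+\frac\Tmax4.
\]
Taking the supremum gives $\Tmax\le193k^2D$. Lemma~\ref{lem:long}(b), applied to the last flight, now yields
\[
S_{u_j}(\mu_+)\le\Big(\frac{49}{16}\cdot193+128\Big)k^2D\le720k^2D.\qedhere
\]
\end{proof}

The part played by coarse Ricci curvature in \cite{JO10,HRS14} will be played here by
\begin{equation}\label{eq:kappa}
\kappa=\frac1{1500k^2}\cdot\frac{mt_J^2}{1+mt_J^2}.
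\end{equation}

\begin{cor}\label{cor:sweep}
In the setting of Proposition~\ref{prop:sweep}, let $\mu_-$ be the initial position law, and let $A$ and $B$ be the sums of $a$ and $b$ over the flights. The position law $\mu$ at either end of any flight satisfies
\begin{equation}\label{eq:coercive}
H(\mu)\le(\kappa^{-1}-1)(A+B).
\end{equation}
Furthermore,
\begin{equation}\label{eq:twoway}
H(\mu_+)\le(1-\kappa)H(\mu_-)+2A,\qquad H(\mu_-)\le(1-\kappa)H(\mu_+)+2B.
\end{equation}
\end{cor}

\begin{proof}
Proposition~\ref{prop:sweep} and Lemma~\ref{lem:moreau}(a) give $H(\mu_+)\le k^2\big(1440+180/(mt_J^2)\big)D$. By \eqref{eq:balance}, $H(\mu)\le H(\mu_+)+D$, and \eqref{eq:coercive} follows. Again by \eqref{eq:balance},
\begin{equation}\label{eq:AB}
H(\mu_-)+A=H(\mu_+)+B.
\end{equation}
Eliminating $B$ from \eqref{eq:coercive} with $\mu=\mu_+$ gives $H(\mu_+)\le(1-\kappa)(H(\mu_-)+2A)$. Eliminating $A$, with $\mu=\mu_-$, gives the other inequality.
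\end{proof}

\section{Concentration Inequalities}\label{sec:concentration}

We can now state the error bound. For a function $g$, we write $\widehat I(g)$ for the average of $g$ over the recorded points of the chain.

\begin{thm}\label{thm:main}
Let $\pi\in\mcC(m,K,L)$. Run HMC by repeating an admissible sweep, from an initial law $\mu\le\beta\pi$, and discard the first $N_0\ge0$ sweeps. Let $\kappa$ be given by \eqref{eq:kappa}, and put $\zeta=\frac12(1-\kappa)^{N_0}\log\beta$. Record points in one of the following ways.
\begin{enumerate}
\item[(a)] Record every point produced by the next $N$ sweeps, and put $n=\kappa N/2$.
\item[(b)] For an integer $j\ge1$, record $N$ points, one after every $2j$ further sweeps, and put $n=(1-(1-\kappa)^j)N$.
\end{enumerate}
Then, for every measurable $g:\RR^d\to\RR$,
\begin{equation}\label{eq:laplace}
\EE\,e^{n\widehat I(g)}\le e^\zeta\Big(\int e^g\,d\pi\Big)^n.
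\end{equation}
In particular, for every $1$-Lipschitz $f$ and every $r>0$,
\begin{equation}\label{eq:tail}
\PP(|\widehat I(f)-I|\ge r)\le2e^{\zeta}e^{-nmr^2/2}.
\end{equation}
\end{thm}

\begin{rem}
For $n$ independent samples, \eqref{eq:laplace} is an equality with $\zeta=0$. So the inequalities of Hoeffding, Bennett, Bernstein and Cram\'er all transfer to HMC. By part (b), a spacing of $O(\kappa^{-1}\log(1/\eps))$ sweeps recovers their exponents up to a factor $1-\eps$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $g$ is bounded. The law of $(q_0,p_1,\dots,p_T)$, where $T$ is the total number of steps, is $\PP=\mu\otimes\gamma^{\otimes T}$. Let $\QQ$ be the probability measure with density proportional to $e^{n\widehat I(g)}$ with respect to $\PP$, and put $\Gamma=\KL(\QQ\,|\,\PP)<\infty$. Let $\mu^i$ be the law of $q_i$ under $\QQ$, and let $\overline H$ be the average of $H(\mu^i)$ over the recorded indices. The Gibbs inequality $\int g\,d\mu^i\le\log\int e^gd\pi+H(\mu^i)$ gives
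\[
\log\EE\,e^{n\widehat I(g)}=n\,\EE_\QQ\widehat I(g)-\Gamma\le n\log\int e^g\,d\pi+n\overline H-\Gamma.
\]
(This is the usual duality between Laplace transforms and subadditivity of entropy; see \cite{CC09}.) It remains to show that
\begin{equation}\label{eq:goal}
n\overline H\le\Gamma+\zeta.
\end{equation}

Under $\QQ$, the steps of the chain are consecutive flights. Let $A_{\mathrm{burn}}$ be the sum of their values of $a$ over the discarded sweeps, and $A_{\mathrm{run}}$ the sum over the remaining ones. Put $\Gamma_0=\KL(\mu^0\,|\,\mu)$. Since $q_{i-1}$ is a function of $(q_0,p_1,\dots,p_{i-1})$, the chain rule and the convexity of relative entropy give
\[
\Gamma\ge\Gamma_0+A_{\mathrm{burn}}+A_{\mathrm{run}}.
\]
Let $H_*$ be the relative entropy of the position at the end of the burn-in. We have $H(\mu^0)\le\Gamma_0+\log\beta$, so iterating \eqref{eq:twoway} gives $H_*\le2\zeta+\Gamma_0+2A_{\mathrm{burn}}$. Hence \eqref{eq:goal} will follow from
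\begin{equation}\label{eq:goal2}
n\overline H\le\tfrac12H_*+A_{\mathrm{run}}.
\end{equation}

In case (a), the $N$ recorded sweeps have total dissipation at most $H_*+2A_{\mathrm{run}}$, by \eqref{eq:AB}. Applying \eqref{eq:coercive} in each sweep gives $\kappa N\overline H\le H_*+2A_{\mathrm{run}}$, which is \eqref{eq:goal2}.

In case (b), put $\eps=(1-\kappa)^j$, and consider one stretch of $2j$ sweeps. Let $H_-$, $H_\circ$ and $H_+$ be the relative entropies of the position at its beginning, middle and end. Let $A_1$ be the sum of $a$ over its first half, and let $A_2$ and $B_2$ be the sums of $a$ and $b$ over its second half. Iterating \eqref{eq:twoway} forward through the first half and backward through the second, we get
\[
H_\circ\le\eps H_-+2A_1,\qquad H_\circ\le\eps H_++2B_2.
\]
Together with \eqref{eq:AB}, the average of these two inequalities gives
\[
A_1+A_2=A_1+B_2+H_+-H_\circ\ge H_+-\tfrac\eps2(H_-+H_+).
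\]
Summing over the $N$ stretches yields $A_{\mathrm{run}}\ge(1-\eps)N\overline H-\frac12H_*$, which is \eqref{eq:goal2}.

This proves \eqref{eq:laplace} for bounded $g$. For general $g$ with $\int e^gd\pi<\infty$, truncate $g$, and use Fatou's lemma on the left and dominated convergence on the right. Finally, \eqref{eq:tail} follows from \eqref{eq:herbst} and Markov's inequality with $g=\pm mr(f-I)$.
\end{proof}

A single preliminary step supplies a suitable initial law.

\begin{lem}\label{lem:start}
After one step of length $t=1/(2\sqrt L)$ from a point $x$, the law $\mu$ of the position satisfies $\mu\le\beta\pi$, where
\begin{equation}\label{eq:beta}
\log\beta=V(x)-\inf V+\frac d2\log\frac{15L}m.
\end{equation}
\end{lem}

\begin{proof}
If the momentum $p$ takes $x$ to $y$, then $|p|^2/2\ge V(y)-V(x)$ by conservation of energy. By Lemma~\ref{lem:flow}(b), the density of $\mu$ at $y$ is at most $(2\pi)^{-d/2}(6t/7)^{-d}e^{V(x)}e^{-V(y)}$. As the covariance of $\pi$ is at most $I_d/m$, we have $\inf V\le\int V\,d\pi=h(\pi)\le\frac d2\log(2\pi e/m)$. The result follows because $49e/9<15$.
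\end{proof}

\begin{cor}\label{cor:tuned}
Take $t_J=1/(8\sqrt{m+K})$, and let $J\ge0$ be the least integer such that $t_0=k^{-J}t_J\le1/(2\sqrt L)$. The resulting sweep is admissible, it takes time at most $1/(4\sqrt{m+K})$, it has at most $7(L/m)^{\log5/(2\log k)}$ steps, and
\[
\kappa\ge\frac{m}{10^5k^2(m+K)}.
\]
Consequently, for $0<\alpha<1$ and from any starting point $x$, a total integration time of
\[
Ck^2\,\frac{\sqrt{m+K}}m\Big(\log(2+\log\beta)+\frac{\log(3/\alpha)}{mr^2}\Big),
\]
with $\beta$ as in \eqref{eq:beta}, suffices to ensure $\PP(|\widehat I(f)-I|\ge r)\le\alpha$ for each $1$-Lipschitz $f$.
\end{cor}

\begin{proof}
The minimality of $J$ gives $k^{J-1}\le\sqrt{L/m}$, and hence the bound on the number of steps. The other properties of the sweep follow from the definitions. Apply Lemma~\ref{lem:start} and Theorem~\ref{thm:main}(a) with $N_0=\lceil\kappa^{-1}\log(2+2\log\beta)\rceil$, so that $2e^\zeta\le3$, and with $N=\lceil4\log(3/\alpha)/(\kappa mr^2)\rceil$.
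\end{proof}

\begin{rem}
For log-concave targets, a large $k$ brings the number of steps per effective sample down to $O_\eps((L/m)^\eps)$, for any $\eps>0$. The integration time per effective sample remains $O_\eps(m^{-1/2})$.
\end{rem}

\section{Lower Bounds}\label{sec:lower}

To say in what sense Corollary~\ref{cor:tuned} is optimal, we describe the competitors.

\begin{defn}
A \emph{plan} consists of integration times $s_1,\dots,s_T\ge0$ and deterministic weights $w_0,\dots,w_T\ge0$ with sum $1$. The times may be random, with any joint law, but they are independent of $q_0$ and of the momenta. The \emph{cost} of the plan is $\tau=\EE\sum s_i$, and its estimator is $\widehat I=\sum w_if(q_i)$, where $q_0\sim\pi$. Its \emph{effective sample size} $\neff$ is the largest $n$ such that \eqref{eq:benchmark} holds for all $\pi\in\mcC(m,K,L)$ and all $1$-Lipschitz $f$.
\end{defn}

We bound $\neff$ from above by finding cheap momenta that keep the chain far from the mode.

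\begin{lem}\label{lem:steer}
Let $U\in C^2(\RR^d)$ vanish at $0$, be positive elsewhere, and be a positive multiple of $|x|^2$ outside a compact set. Suppose that $\pi_R\propto\exp(-R^2U(x/R))$ belongs to $\mcC$ for all $R>0$. Fix a point in the support of the law of $(s_1,\dots,s_T)$. Suppose that, with these times and the potential $U$, some momenta $v_1,\dots,v_T$ lead through positions $x_0,\dots,x_T$, all of norm at least $1$. Then
\[
\neff\le\frac8m\,\mathcal A,\qquad\text{where }\mathcal A=U(x_0)+\frac12\sum_{i=1}^T|v_i|^2.
\]
\end{lem}

\begin{proof}
Take the target $\pi_R$ and $f(x)=|x|$, so that $I=o(R)$ as $R\to\infty$. Dividing positions and momenta by $R$ turns the flow for $\pi_R$ into the flow for $U$. The rescaled initial point and momenta have density proportional to $\exp(-R^2(U(x)+\frac12\sum|p_i|^2))$, and the integral of this function is at most $1$ for large $R$.

Fix $\eta>0$. By continuity, the given times, point and momenta have a neighborhood on which all rescaled positions have norm at least $3/4$ and $U(x)+\frac12\sum|p_i|^2\le\mathcal A+\eta$. Thus for large $R$,
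\[
2e^{-\neff mR^2/8}\ge\PP(\widehat I-I\ge R/2)\ge c_\eta e^{-R^2(\mathcal A+\eta)},
\]
where $c_\eta>0$ does not depend on $R$. Let $R\to\infty$ and then $\eta\to0$.
\end{proof}

Negative curvature makes room for a small closed orbit on the slope of the potential.

\begin{lem}\label{lem:trap}
There is a universal $C_0$ with the following property. If $K\ge C_0m$, then there is a function $U$ on $\RR^3$ as in Lemma~\ref{lem:steer}, with $\|\Hess U\|\le K$, and a circle of radius $\ell\le Cm/K$ in $\{|x|\ge1\}$, on which $U\le Cm$ and $\nabla U$ points directly away from the center with constant length $g\le Cm$.
\end{lem}

\begin{proof}
Write $x=(x_1,y)\in\RR\times\RR^2$, and use the coordinates $z=(x_1,|y|)$ on each half-plane bounded by the first axis. Let $0<\ell\le1/4$ and $z_*=(1,\ell)$. Let $\theta$ be the signed acute angle that turns $(0,1)$ into $z_*/|z_*|$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Let $\Psi$ be the diffeomorphism of $\RR^3$ that, in each half-plane, rotates $z$ about $z_*$ through the angle $\theta\chi(|z-z_*|/\ell)$.

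The map $\Psi$ is the identity outside a solid torus contained in $\{0<|x|\le2\}$. After a translation and a dilation by $1/\ell$ it depends only on $\theta$, and it does so smoothly. Hence $\|D\Psi^{\pm1}\|\le C$ and $\|D^2\Psi\|\le C/\ell$. Put $U=\omega^2|\Psi|^2/2$. Then $\|\Hess U\|\le C_1\omega^2/\ell$ with $C_1$ universal.

The image of $\pi_R$ under $x\mapsto R\Psi(x/R)$ has a density with respect to $\mcN(0,\omega^{-2}I_3)$ that lies between two positive universal constants. Logarithmic Sobolev inequalities are stable under bounded changes of density and under Lipschitz maps \cite[Chapter 5]{BGL14}. So $\pi_R$ satisfies one with constant $\omega^2/C_2$, with $C_2$ universal.

Choose $\omega^2=C_2m$, $\ell=C_1\omega^2/K$ and $C_0=4C_1C_2$. Then $\ell\le1/4$ and $\pi_R\in\mcC$. On the circle $\{x_1=1,\ |y|=\ell\}$ we have $U=\omega^2|z_*|^2/2$ and, by the choice of $\theta$, $\nabla U=\omega^2|z_*|\,(0,y/|y|)$.
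\end{proof}

\begin{thm}\label{thm:optimal}
There are universal constants $c,C>0$ such that the following hold for all $0<m\le L$ and $0\le K\le L$.
\begin{enumerate}
\item[(a)] For every $\tau>0$, some deterministic plan of cost at most $\tau$ has $\neff\ge c(1+\tau m/\sqrt{m+K})$.
\item[(b)] Every plan of cost $\tau$ has $\neff\le C(1+\tau m/\sqrt{m+K})$.
\item[(c)] If the times are drawn independently from a fixed law with finite positive mean, then for any choice of weights,
\[
\limsup_{T\to\infty}\frac{\neff}\tau\le\frac{Cm}{\sqrt L}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Every plan has $\neff\ge1$, by Jensen's inequality and \eqref{eq:herbst}. Put $N=\lfloor4\tau\sqrt{m+K}\rfloor$. If $N=0$, take $T=0$. Otherwise run $N$ of the sweeps of Corollary~\ref{cor:tuned} with $k=10$, and apply Theorem~\ref{thm:main}(a) with $\beta=1$ and $N_0=0$.

(b) The support of the law of the times contains a point with $\sum s_i\le\tau$. Suppose first that $K\ge C_0m$, and start on the circle of Lemma~\ref{lem:trap}. If $Ks_i^2\le1/4$, then Lemma~\ref{lem:flow}(c), with $K$ as the bound on the Hessian, returns us to the same point with $|v_i|^2\le g^2s_i^2$. If $Ks_i^2>1/4$, we take $v_i$ tangent to the circle with $|v_i|^2=g\ell$. The motion is then uniform and circular, so it stays on the circle. In both cases $|v_i|^2\le Cm^2s_i/\sqrt K$, and Lemma~\ref{lem:steer} gives $\neff\le C(1+\tau m/\sqrt K)$.

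If $K<C_0m$, use instead $U=m|x|^2/2$ and the unit circle in $\RR^2$. Here $g=m$, $\ell=1$, and the Hessian has norm $m$. The same argument gives $\neff\le C(1+\tau\sqrt m)$.

(c) If $L<196m$, this follows from (b). Otherwise choose a point $s$ in the support of the law that is at most the mean. We apply Lemma~\ref{lem:steer} with $d=1$, $x_0=1$ and all times equal to $s$.

If $s\sqrt L\ge7$, there is an $\omega\in[\sqrt L/2,\sqrt L]$ with $\sin(\omega s)=0$. With $U=\omega^2x^2/2$ and $v_i=0$, all positions are $\pm1$. So $\neff\le4L/m$ for every $T$.

If $s\sqrt L<7$, then $ms^2\le1/4$. With $U=mx^2/2$, Lemma~\ref{lem:flow}(c) keeps all positions at $1$ with $|v_i|\le ms$. So $\neff\le4+4Tms^2\le4+28\tau m/\sqrt L$.
\end{proof}

These bounds use large values of $r$. For the usual randomizations, \eqref{eq:benchmark} with $n$ proportional to $T$ fails at every fixed $r$. The next result covers all laws with a nonincreasing density on $[0,\infty)$, and so all the time laws of \cite{MSWW26}.

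\begin{prop}\label{prop:stretched}
Let $q_0\sim\pi=\mcN(0,1)$, let $f(q)=|q|$, and let $\widehat I$ be the average of $f$ over $q_1,\dots,q_T$. Suppose that the times are independent and identically distributed, with $\PP(s_1\le\eps)\ge c_1\eps$ for some $c_1>0$ and all small $\eps$. For each $r>0$ there is a constant $C_r$ such that, for all large $T$,
\[
\PP(\widehat I-I\ge r)\ge\exp\big(-C_r(T\log T)^{2/3}\big).
\]
\end{prop}

\begin{proof}
Here $q_i=q_{i-1}\cos s_i+p_i\sin s_i$. Put $j=\lceil(T^2/\log T)^{1/3}\rceil$ and $R=2T(I+r)/j$. Consider the event that $q_0\ge R$, and that $s_i\le1/j$ and $p_i\ge0$ for all $i\le j$. On this event $q_i\ge R\cos^j(1/j)\ge R/2$ for $i\le j$, and so $\widehat I\ge I+r$. For large $T$, the event has probability at least $e^{-R^2}(c_1/(2j))^j$. Both $R^2$ and $j\log j$ are $O((T\log T)^{2/3})$.
\end{proof}

\section{Examples}\label{sec:examples}

We return to two of the examples of \cite{HRS14}. The third, the multivariate $t$ distribution, has polynomial tails, so that \eqref{eq:benchmark} fails for $f(q)=|q|$ even with independent samples.

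\subsection{Multivariate Gaussian Distribution}
Let $\pi=\mcN(0,\Lambda^{-1})$, where the eigenvalues of $\Lambda$ lie in $[m,L]$. Then $\pi\in\mcC(m,0,L)$. The chain of \cite{HRS14} corresponds to $J=0$ and $t_0=d^{-1/2}$, and it is admissible as soon as $d\ge4L$. With $k=10$ we have $\kappa\ge cm/d$, so that after the burn-in
\[
\PP(|\widehat I-I|\ge r)\le3e^{-cTm^2r^2/d}\qquad\text{for all $T$ and $r$}.
\]
For fixed $m$ and $L$, this is \eqref{eq:HRS} without its remainder, centered at the true value of the integral. The times of Corollary~\ref{cor:tuned} give instead
\[
\PP(|\widehat I-I|\ge r)\le3e^{-c\tau m^{3/2}r^2},
\]
where $\tau$ is the integration time after the burn-in. For fixed $m$ and $L$, this removes the factor $1/d$ from the exponent, and from the mode a burn-in of $O(\log(2d))$ steps suffices.

\subsection{Bayesian Image Registration}
The posterior distribution in \cite{HRS14}, for which the curvature was estimated numerically, has a potential of the form
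\[
V(q)=\frac\lambda2\langle q,\Lambda q\rangle+\frac\phi2\sum_i r_i(q)^2+\text{constant},
\]
where the $r_i$ are differences of image intensities. Suppose that $\Lambda$ is positive definite, and that the images are interpolated smoothly, so that each $r_i$ is $C^2$ and is bounded together with its first two derivatives. The posterior is then a bounded perturbation of a Gaussian, and it belongs to some class $\mcC(m,K,L)$. Since
\[
\Hess V=\lambda\Lambda+\phi\sum_i\nabla r_i\nabla r_i^{\mathsf T}+\phi\sum_ir_i\Hess r_i,
\]
we may take $K=\phi\sup_q\|\sum_ir_i\Hess r_i\|$. This is the size of the term that the Gauss--Newton approximation discards. The Gauss--Newton term contributes to $L$ but not to $K$, and $L$ does not enter \eqref{eq:rate}. The constant $m$ must still be estimated, and it can be very small when the posterior is multimodal.

\section{Conclusions and Open Problems}\label{sec:conclusion}

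For Gaussian error bounds over the class $\mcC(m,K,L)$, one effective sample costs integration time of order exactly $\sqrt{m+K}/m$. Random times avoid resonance on average, which is enough for fast mixing. Concentration also depends on rare runs of bad times, and a deterministic schedule excludes these. Several questions remain.

\begin{itemize}
\item Does Theorem~\ref{thm:main} have an analogue for the leapfrog integrator, with a comparable gain in the number of gradient evaluations?
\item The constant in \eqref{eq:kappa} is far too small to guide practice. What is the best constant, and which schedule attains it?
\item Our lower bounds concern times that are independent of the chain. Can times that depend on the trajectory do better when $K$ is much larger than $m$?
\end{itemize}

\begin{thebibliography}{MSWW26}

\bibitem[AGS08]{AGS08} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

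\bibitem[AP23]{AP23} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

\bibitem[BEZ20]{BEZ20} N. Bou-Rabee, A. Eberle, and R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BR19]{BR19} J. Birrell and L. Rey-Bellet. Concentration inequalities and UQ bounds for hypocoercive MCMC samplers. arXiv:1907.11973, 2019.

\bibitem[CC09]{CC09} E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.

\bibitem[CGP16]{CGP16} Y. Chen, T. T. Georgiou, and M. Pavon. On the relation between optimal transport and Schr\"odinger bridges: A stochastic control viewpoint. \emph{J. Optim. Theory Appl.}, 169, 2016.

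\bibitem[CM23]{CM23} M. Chak and P. Monmarch\'e. Reflection coupling for unadjusted generalized Hamiltonian Monte Carlo in the nonconvex stochastic gradient case. arXiv:2310.18774, 2023.

\bibitem[CV22]{CV22} Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. \emph{Theory Comput.}, 18, 2022.

\bibitem[Dav92]{Dav92} E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.}, 58, 1992.

\bibitem[DKPR87]{DKPR87} S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195, 1987.

\bibitem[Eke74]{Eke74} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.

\bibitem[GLMM22]{GLMM22} N. Gouraud, P. Le Bris, A. Majka, and P. Monmarch\'e. HMC and underdamped Langevin united in the unadjusted convex smooth case. arXiv:2202.00977, 2022.

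\bibitem[HRS14]{HRS14} S. Holmes, S. Rubinstein-Salzedo, and C. Seiler. Curvature and concentration of Hamiltonian Monte Carlo in high dimensions. arXiv:1407.1114, 2014.

\bibitem[JKO98]{JKO98} R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29, 1998.

\bibitem[JO10]{JO10} A. Joulin and Y. Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. \emph{Ann. Probab.}, 38, 2010.

\bibitem[LL26]{LL26} B. Li and J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.

\bibitem[Lu26]{Lu26} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem[LW22]{LW22} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 32, 2022.

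\bibitem[Mon22]{Mon22} P. Monmarch\'e. An entropic approach for Hamiltonian Monte Carlo: The idealized case. arXiv:2209.13405, 2022.

\bibitem[MS21]{MS21} O. Mangoubi and A. Smith. Mixing of Hamiltonian Monte Carlo on strongly log-concave distributions: Continuous dynamics. \emph{Ann. Appl. Probab.}, 31, 2021.

\bibitem[MSWW26]{MSWW26} S. Mitra, V. Srinivasan, X. Wang, and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

\bibitem[MW26]{MW26} P. Monmarch\'e and L. Wang. On the entropic convergence for piecewise deterministic samplers: Speedup and obstruction. arXiv:2606.26086, 2026.

\bibitem[Nea11]{Neal11} R. M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}. CRC Press, 2011.

\bibitem[WW22]{WW22} J.-K. Wang and A. Wibisono. Accelerating Hamiltonian Monte Carlo via Chebyshev integration time. arXiv:2207.02189, 2022.

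\end{thebibliography}

\end{document}
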